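# How Comma Selection Helps on High-Dimensional Fractional Brownian Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare comma and plus selection on a random function in which no trap has been planted: the fractional Brownian field with a constant Hurst exponent $H\in(0,1)$. It is minimized over the unit ball of $\mathbb R^n$, starting at the center. Its minimum is $-\Theta(\sqrt n)$.

First we consider the $(1,\lambda)$ evolution strategy (ES) with any constant $\lambda\ge2$ and a suitable fixed mutation strength. For $H>1/2$ it reaches a constant fraction of the minimum with $O(n^{1/H})$ evaluations. With $O(n^2)$ evaluations it reaches a fraction $\Omega(1/\log n)$ for $H=1/2$, and a value of $-\Omega(n^{H/(2-2H)})$ for $H<1/2$.

Then we show that a $(1+\lambda)$ ES with isotropic mutations needs $\exp(n^{\Omega(1)})$ evaluations to reach these values, for every $\lambda$ and every rule for adapting the step length. So does a $(\mu+\lambda)$ ES without recombination if $\mu$ is at most a small power of $n$. All statements hold with overwhelming probability over the landscape and the run.

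## 1 Introduction

The usual argument for comma selection is that an algorithm which may give up its best point copes better with local optima. Jägersküpper and Storch (2006) made this rigorous in $\mathbb R^n$ for a linear function with one cliff, and outlined an extension to a spherical cliff. Such examples show that comma selection can help. They leave open whether it helps on a typical rugged function, one that was not built for the purpose.

Most later work concerns $\{0,1\}^n$. There, non-elitism helps on cliffs (Jägersküpper and Storch, 2007; Hevia Fajardo and Sudholt, 2021) and on landscapes with sparse deceptive regions (Dang et al., 2021), whereas comma selection does not help on jump functions (Doerr, 2020). Closest to our subject are Jorritsma et al. (2023) and Lengler et al. (2024), who plant sparse, independent local optima in OneMax. For optima of random height, the latter prove a superpolynomial advantage of comma selection. In their model the comma strategy succeeds by following the unimodal function underneath. Optimization of random fields on continuous domains has been analyzed for Brownian motion on an interval (Grill et al., 2018), and in high dimension for smooth fields and algorithms that use derivatives (Sellke, 2024; Benning and Döring, 2026).

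Here we answer the question for the standard model of a continuous landscape that is rugged at every scale, the fractional Brownian field on the unit ball. No unimodal function is added to it, and no step length is small enough to make it look smooth. All algorithms start at the center and use isotropic mutations without recombination. We prove two bounds, in which the Hurst exponent $H$ is a constant.

- In $T$ steps, the $(1,\lambda)$ ES with constant $\lambda\ge2$ and mutation strength $(8nT)^{-1/2}$ reaches the value $-\Omega(T^{H/2})$. This holds for $T$ up to an explicit polynomial bound in $n$ (Theorem 6).
- With $N\le e^{n/80}$ evaluations, a $(\mu+\lambda)$ ES does not get below $-O\big((\mu\ln^{3/2}N)^{1/(1-H)}\big)$. This holds even if it computes its step lengths from all function values seen so far (Theorem 10).

For $H>1/2$ the first bound reaches the order of the global minimum. So even the $(1,2)$ ES finds a constant-factor approximation in polynomial time, while every $(1+\lambda)$ ES needs stretched-exponential time (Theorem 11). For $H\le1/2$ we obtain the same kind of separation at a less demanding target. We know of no earlier separation of the two selection schemes on a random field in $\mathbb R^n$.

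The lower bound rests on the observation that every improvement overshoots, which makes the next one harder. Related effects are known under independent noise (Arnold and Beyer, 2002) and under independent frozen noise (Friedrich et al., 2022; Lengler et al., 2024). To handle all scales at once, we combine a high-dimensional substitute for local nondeterminism (Pitt, 1978) with a variant of Maurey's sparsification argument (Pisier, 1981). The upper bound uses the second-moment method for likelihood ratios to compare the run with a random walk.

## 2 The scenario

Fix $H\in(0,1)$ and let $k(z):=|z|^{2H}$. Let $F:\mathbb R^n\to\mathbb R$ be the centered Gaussian field with continuous paths, $F(0)=0$, and $\mathsf E[(F(x)-F(y))^2]=2k(x-y)$. The field is drawn once, before the run. We minimize

$$\mathrm{BROWN}(x):=\begin{cases}F(x)&\text{if }|x|\le1,\\ \infty&\text{otherwise.}\end{cases}$$

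For $H=1/2$, $F$ is Lévy's Brownian motion. Chentsov (1957) showed that $F(x)$ is then the white-noise mass of the hyperplanes separating $x$ from the origin. So this landscape is a superposition of infinitely many infinitesimal linear cliffs.

For every $a>0$, the field $a^HF(\cdot/a)$ has the same law as $F$. If the weights $b_i$ sum to zero, and so do the $b'_j$, then

$$\operatorname{Cov}\Big(\sum_ib_iF(p_i),\sum_jb'_jF(q_j)\Big)=-\sum_{i,j}b_ib'_j\,k(p_i-q_j).\tag{1}$$

Inserting $u^H=\frac{H}{\Gamma(1-H)}\int_0^\infty(1-e^{-\theta u})\theta^{-1-H}d\theta$, as in Schoenberg (1938), gives

$$\operatorname{Var}\Big(\sum_ib_iF(p_i)\Big)=\frac{H}{\Gamma(1-H)}\int_0^\infty\sum_{i,j}b_ib_j\,e^{-\theta|p_i-p_j|^2}\,\theta^{-1-H}d\theta.\tag{2}$$

The integrand is non-negative because Gaussian kernels are positive definite.

Probabilities refer to the landscape and the run together, and "w.o.p." means with probability $1-\exp(-n^{\Omega(1)})$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $H$ and, in Section 3, on $\lambda$. We use three standard facts; see Boucheron et al. (2013) for the first two.

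**(F1)** If $f$ is a $b$-Lipschitz function of a standard normal vector, then $\mathsf E\,e^{\theta(f-\mathsf Ef)}\le e^{\theta^2b^2/2}$ for all real $\theta$. We say that $f-\mathsf Ef$ has *variance proxy* $b^2$. Each of its two tails at distance $t$ is then at most $e^{-t^2/(2b^2)}$. The same holds for the maximum of $F$ on a compact set, with $b^2$ the largest variance on that set.

**(F2)** Let $\mathcal N(\rho)$ be the covering number of a compact set at radius $\rho$ in the metric $\sqrt2\,|x-y|^H$. The expected maximum of $F$ on the set is at least $c\rho\sqrt{\ln\mathcal N(\rho)}$ for every $\rho$ (Sudakov), and at most $C\int_0^\infty\sqrt{\ln\mathcal N(\rho)}\,d\rho$ (Dudley).

**(F3)** If points are chosen adaptively, the conditional law of $F$ given the history is the same Gaussian law as if these points had been fixed in advance.

The following proposition sets the scale of the problem. It is proved in the appendix.

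**Proposition 1.** *With probability $1-e^{-\Omega(n)}$, the minimum of $\mathrm{BROWN}$ is $-\Theta(\sqrt n)$. For every constant $\alpha>0$, every black-box algorithm needs, with probability $1-e^{-\Omega(n)}$, at least $\Omega(n)$ evaluations to find a value of at most $-\alpha\sqrt n$.*

## 3 Comma selection

Let $\lambda\ge2$ be a constant. The $(1,\lambda)$ ES starts at $x_0=0$. In step $s$ it adds $\lambda$ independent $N(0,\sigma^2I)$ vectors to $x_{s-1}$, and the best of the resulting mutants becomes $x_s$. We run it for $T$ steps with $\sigma:=(8nT)^{-1/2}$. Throughout this section we assume that $T$ is at least a large constant and that

$$T^{1-H}\Lambda^2\le\varepsilon n,\qquad\text{where }\Lambda:=\sum_{l=1}^Tl^{H-3/2}.\tag{3}$$

The small constant $\varepsilon\le1$ is chosen last, and no other constant depends on it. For $l\le T$ we have $l^{H-1/2}\le\Lambda$. Hence $\sum_{l\le T}l^{2H-2}\le\Lambda^2$, and (3) implies $\Lambda^2\le\varepsilon n$ and $T^H\le\varepsilon n$.

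We magnify the search space by the factor $2\sqrt T$, using the self-similarity of $F$. The mutation vectors are then $N(0,I/(2n))$. Until the end of the proof of Theorem 6 we ignore the boundary and let the ES run on $F$ itself.

Write the mutants of step $s$ as $y_{s,i}=x_{s-1}+m_{s,i}$. Swap two labels so that the winner is $y_{s,1}=x_s$, and put $y_{0,i}:=0$. Let $\delta_s$ be the vector of the values $F(y_{s,i})$ minus their average. It lies in $Z:=\{b\in\mathbb R^\lambda\mid\sum_ib_i=0\}$.

The idea is as follows. If all mutation vectors were orthogonal, $x_T$ would be at squared distance about $(T-j)/2$ from the winner of step $j$, and about $(T-j)/2+1$ from the losers. By (1), the selection in step $j$ would then lower the expectation of $F(x_T)$ by about $(T-j)^{H-1}$, and these amounts add up to $\Theta(T^H)$. However, $T$ may be much larger than $n$, and the path is steered by $F$. We have to show that this feedback does not destroy the gain.

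Let $\mathsf P$ be the law of the run. We compare it with a law $\mathsf Q$ under which all $m_{s,i}$ and all $\delta_s$ are independent. Under $\mathsf Q$, each $m_{s,i}$ is $N(0,I/(2n))$, and each $\delta_s$ is standard normal in $Z$, conditioned on its first coordinate being the smallest. By symmetry, this conditioning does not change the law of $|\delta_s|$. So (F1) applies to Lipschitz functions of these norms.

The mutants of a step are exchangeable, and ties have probability zero. Hence every non-negative function $\Psi$ of $F$ and of the points of the first $t$ steps satisfies

$$\mathsf E_{\mathsf P}[\Psi]=\lambda^t\,\mathsf E\big[\Psi\cdot\mathbb 1\{F(y_{s,1})=\min\nolimits_iF(y_{s,i})\text{ for all }s\le t\}\big],\tag{4}$$

where on the right the points are drawn according to $\mathsf Q$, independently of $F$.

For fixed points, $\delta=(\delta_1,\dots,\delta_t)$ is a centered Gaussian vector in $Z^t$. Let $\Sigma=I+R$ be its covariance and $\varphi_\Sigma$ its density. By (1), the blocks of $R$ are given, for $b,b'\in Z$ and $j\ne s$, by

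$$\langle b,R_{js}b'\rangle=-\sum_{i,i'}b_ib'_{i'}\,k(y_{j,i}-y_{s,i'}),\qquad\langle b,R_{ss}b'\rangle=-\sum_{i\ne i'}b_ib'_{i'}\big(k(y_{s,i}-y_{s,i'})-1\big).$$

By (4), the law of the mutations and of $\delta$ under $\mathsf P$ has density $\varphi_\Sigma(\delta)/\varphi_I(\delta)$ with respect to $\mathsf Q$.

Let $\eta:=1/(12\lambda^2)$. Let $\mathcal A_t$ be the event that, for all $0\le j<s\le t$ and all $i,i'$,

$$|m_{s,i}|\le1,\qquad\big||m_{s,i}-m_{s,i'}|-1\big|\le\eta\ \text{ if }i\ne i',\qquad\frac{s-j}4\le|y_{s,i'}-y_{j,i}|^2\le4(s-j).$$

On this event the density has a bound in which no inverse matrix appears. We write $\|\cdot\|$ for the Frobenius norm.

**Lemma 2.** *There is a constant $C_0$ such that on $\mathcal A_t$, for all $v\in Z^t$,*

$$\frac{\varphi_\Sigma(\delta-v)}{\varphi_I(\delta)}\le L_t\,e^{\langle\delta,v\rangle},\qquad\text{where }L_t:=\exp\Big(\tfrac12\langle\delta,R\delta\rangle-\tfrac12\operatorname{tr}R+C_0\|R\|^2\Big).$$

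*Proof.* Consider the matrix $(e^{-\theta|p-q|^2})$ indexed by the $\lambda t$ mutants. Its off-diagonal row sums are at most $\lambda e^{-\theta/4}+2\lambda\sum_{l\ge1}e^{-\theta l/4}$. This is at most $1/2$ once $\theta$ exceeds a constant, so (2) gives $\Sigma\succeq cI$.

Every eigenvalue $\rho$ of $R$ therefore satisfies $-\ln(1+\rho)\le-\rho+2C_0\rho^2$. It follows that $(\det\Sigma)^{-1/2}\le\exp(-\frac12\operatorname{tr}R+C_0\|R\|^2)$. To bound the exponent of $\varphi_\Sigma$, apply $\langle z,\Sigma^{-1}z\rangle\ge2\langle\delta,z\rangle-\langle\delta,\Sigma\delta\rangle$ with $z=\delta-v$. $\square$

On $\mathcal A_t$, points from different steps are at least $1/2$ apart. For such pairs we may replace $k$ by a smooth function $\tilde k$ of $|z|^2$ that equals $k$ for $|z|\ge1/2$. For $r=1,2,3$, its $r$-th derivative has operator norm at most $C(1+|z|)^{2H-r}$. Define

$$g_j(p):=-\sum_i\delta_{j,i}\,\tilde k(p-y_{j,i}),\qquad S_s:=\sum_{j=1}^{s-1}g_j,\qquad v_j:=\sum_i\delta_{j,i}\,m_{j,i},$$

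$$V_s:=\sum_{j<s}|\delta_j|^2(s-j)^{2H-2}+\Big(\sum_{j<s}|\delta_j|(s-j)^{H-3/2}\Big)^2.$$

The function $S_s$ describes the influence of the past on step $s$. Let $\mathcal B_s$ be the event, determined by the steps before $s$, that

$$|\nabla S_s(p)|^2\le C_1V_s\ \text{ whenever }|p-x_{s-1}|\le1,\qquad V_s\le c_1n,\qquad\sum_{j<s}|\delta_j|^2\le2\lambda T.$$

The large constant $C_1$ is fixed in the next proof. The small constant $c_1$ is fixed afterwards, in the proof of Lemma 4. Put $\mathcal G_t:=\mathcal A_t\cap\mathcal B_1\cap\dots\cap\mathcal B_t$.

**Lemma 3.** *$\mathsf Q(\mathcal G_T)\ge1-e^{-cT^H}$.*

*Proof.* Each vector in the definition of $\mathcal A_T$ is an isotropic Gaussian vector. The expected squared lengths are $1/2$, $1$, and a number between $(s-j)/2$ and $3(s-j)/2$, respectively. By (F1), $\mathcal A_T$ fails with probability at most $CT^2e^{-cn}$.

The quantity $\sqrt{V_s}$ is $C$-Lipschitz in $\delta$ because $\sum_ll^{2H-3}<\infty$. Also $\mathsf EV_s\le2\lambda\Lambda^2\le2\lambda\varepsilon n$. So for small $\varepsilon$, the event $V_s>c_1n$ has probability at most $e^{-cn}$. Likewise, $\sum_{j\le T}|\delta_j|^2>2\lambda T$ has probability at most $e^{-cT}$.

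For the gradient, fix $s$ and let $r_j:=x_{s-1}-x_j$. On $\mathcal A_{s-1}$ we have $1+|r_j|\ge\sqrt{s-j}/2$, and $p-y_{j,i}$ is within distance $3$ of $r_j$. Expand $\nabla\tilde k$ around $r_j$. The terms that do not depend on $i$ cancel because $\delta_j\in Z$. Uniformly in $p$, this leaves

$$\nabla g_j(p)=\nabla^2\tilde k(r_j)\,v_j+O\big(|\delta_j|(s-j)^{H-3/2}\big).$$

The remainders add up to $O(\sqrt{V_s})$.

To bound the main terms, condition on $\delta$ and reveal the mutations *backwards in time*. When step $j$ is reached, $r_j$ is known, while $v_j$ is a fresh $N(0,|\delta_j|^2I/(2n))$ vector. Replace the $j$-th term by zero if $1+|r_j|<\sqrt{s-j}/2$, which changes nothing on $\mathcal A_{s-1}$. In every fixed direction, the sum of the main terms then has variance proxy $CV_s/n$. A union bound over a $\frac12$-net of $5^n$ unit vectors shows that its length is $O(\sqrt{V_s})$, except with probability $e^{-n}$. This fixes $C_1$.

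The total failure probability is at most $CT^2e^{-cn}+e^{-cT}$, and $n\ge T^H$. $\square$

Next we show that the density is not too large, in the sense of its second moment.

**Lemma 4.** *For all $t\le T$, $\ \mathsf E_{\mathsf Q}[L_t^2\,\mathbb 1_{\mathcal G_t}]\le e^{C\varepsilon T^H}$.*

*Proof.* Let $a_s:=\sum_{j<s}R_{sj}\delta_j$. Then $\ln L_t^2=\sum_{s\le t}X_s$, where

$$X_s:=\langle\delta_s,R_{ss}\delta_s\rangle-\operatorname{tr}R_{ss}+2\langle\delta_s,a_s\rangle+2C_0\|R_{ss}\|^2+4C_0\sum_{j<s}\|R_{js}\|^2.$$

On $\mathcal A_s$, the vector $a_s$ consists of the values $S_s(y_{s,i})$ minus their average. Moreover,

$$\|R_{ss}\|\le3\lambda\max_{i\ne i'}\big||m_{s,i}-m_{s,i'}|-1\big|\le1/4.$$

Condition on the steps before $s$, and assume that $\mathcal G_{s-1}\cap\mathcal B_s$ holds. Neither $X_s$ nor $\mathcal A_s$ changes if the pairs $(m_{s,i},\delta_{s,i})$ are permuted. So we may treat $\delta_s$ as an unconditioned standard normal vector in $Z$. Integrating it out (see appendix) gives

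$$\mathsf E[e^{X_s}\mathbb 1_{\mathcal A_s}]\le\mathsf E[e^{CY}\mathbb 1_{\mathcal A_s}],\qquad\text{where }Y:=\|R_{ss}\|^2+|a_s|^2+\sum_{j<s}\|R_{js}\|^2.$$

Let $\pi$ be the nearest-point projection onto the unit ball, and let $\bar y_i:=x_{s-1}+\pi(m_{s,i})$. On $\mathcal A_s$ we have $Y\le C\sum_\nu f_\nu^2$, where the $f_\nu$ are the following functions of $(m_{s,1},\dots,m_{s,\lambda})$, taken for all $i\ne i'$.

1. The function $|m_{s,i}-m_{s,i'}|-1$. It has mean $O(1/n)$ and Lipschitz constant $\sqrt2$.
2. The function $S_s(\bar y_i)-S_s(\bar y_{i'})$. It has mean zero and, by $\mathcal B_s$, Lipschitz constant $C\sqrt{V_s}$.
3. The functions $h(\bar y_i)-h(\bar y_{i'})$, where $h=\tilde k(\cdot-y_{j,l})-\tilde k(\cdot-y_{j,l'})$, $1\le j<s$ and $l,l'\le\lambda$. They have mean zero and, by the bound on $\nabla^2\tilde k$, Lipschitz constant $C(s-j)^{H-1}$.

The squared Lipschitz constants add up to $b^2\le C(\Lambda^2+V_s)\le C(\varepsilon+c_1)n$. From (F1) we get (see appendix)

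$$\mathsf E\exp\Big(\theta\sum_\nu f_\nu^2\Big)\le e^{C\theta b^2/n}\qquad\text{for }0\le\theta\le cn/b^2.\tag{5}$$

If $c_1$ and $\varepsilon$ are small enough, the constant $\theta$ that we need lies in this range. Hence $\mathsf E[e^{X_s}\mathbb 1_{\mathcal A_s}]\le e^{C(\Lambda^2+V_s)/n}$, and so

$$\mathbb 1_{\mathcal G_t}\exp\Big(\sum_{s\le t}\big(X_s-C(\Lambda^2+V_s)/n\big)\Big)$$

is a supermartingale under $\mathsf Q$. On $\mathcal G_t$, Cauchy–Schwarz gives $\sum_{s\le t}V_s\le2\Lambda^2\sum_{j<t}|\delta_j|^2\le4\lambda\Lambda^2T$. The second moment is therefore at most $e^{CT\Lambda^2/n}$, and (3) completes the proof. $\square$

Now we turn to the gain. For fixed points, let $\gamma\in Z^T$ be the covariance of $\delta$ with $F(x_T)=F(x_T)-F(0)$. By (1),

$$\langle\delta,\gamma\rangle=-\sum_{j\le T}\sum_i\delta_{j,i}\big(k(x_T-y_{j,i})-k(y_{j,i})\big).$$

**Lemma 5.** *There is a constant $c_2>0$ such that $\mathsf Q\big(\mathcal A_T\cap\{\langle\delta,\gamma\rangle>-c_2T^H\}\big)\le e^{-cT^H}$.*

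*Proof.* On $\mathcal A_T$ we have

$$\langle\delta,\gamma\rangle=\sum_{j<T}g_j(x_T)-\sum_{j\le T}g_j(0)+O(|\delta_T|).$$

For $j<T$ let $r_j:=x_T-x_j$, $\hat r_j:=r_j/|r_j|$ and $w_{j,i}:=m_{j,i}-m_{j,1}$. Then $x_T-y_{j,i}=r_j-w_{j,i}$, and Taylor's formula yields

$$g_j(x_T)=\langle\nabla\tilde k(r_j),v_j\rangle-H|r_j|^{2H-2}\sum_{i\ge2}\delta_{j,i}\Big(|w_{j,i}|^2-(2-2H)\langle w_{j,i},\hat r_j\rangle^2\Big)+O\big(|\delta_j|(T-j)^{H-3/2}\big).$$

*The quadratic terms.* The vector $w_{j,i}$ is independent of $r_j$. So $|\langle w_{j,i},\hat r_j\rangle|\le\eta$ for all $j$ and $i$, except with probability $CTe^{-cn}$. Each large bracket then lies within $4\eta$ of $1$.

Since $\delta_{j,1}$ is the smallest coordinate of a vector in $Z$, we have $\sum_{i\ge2}\delta_{j,i}=-\delta_{j,1}\ge|\delta_j|/\lambda$. The sum over $i$ is thus at least $(1/\lambda-4\eta\sqrt\lambda)|\delta_j|\ge|\delta_j|/(2\lambda)$. Furthermore $|r_j|^2\le4T$, and $\sum_{j<T}|\delta_j|\ge T/2$ except with probability $e^{-cT}$. So the quadratic terms add up to at most $-4c_2T^H$ for some constant $c_2>0$.

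*The remainders.* Together with $O(|\delta_T|)$, they are bounded by a $C$-Lipschitz function of the norms $|\delta_j|$ whose mean is $O(\Lambda)=o(T^H)$. They exceed $c_2T^H$ with probability at most $e^{-cT^{2H}}$.

*The linear terms.* Condition on $\delta$. Except with probability $e^{-cT}$, it satisfies $\sum_j|\delta_j|^2\le2\lambda T$. On $\mathcal A_T$ we have $|\nabla\tilde k(r_j)|\le C(T-j)^{H-1/2}\le C\Lambda$. Replace a term by zero if this bound fails, and reveal the mutations backwards as in Lemma 3. The sum then has variance proxy $C\Lambda^2T/n\le CT^H$.

*The terms $g_j(0)$.* Keep the conditioning on $\delta$, but reveal the mutations forwards. On $\mathcal A_T$,

$$-g_j(0)=\sum_i\delta_{j,i}\,\tilde k\big(x_{j-1}+\pi(m_{j,i})\big).$$

Given the earlier mutations, this has mean zero because $\delta_j\in Z$. It is $C\Lambda|\delta_j|$-Lipschitz if $(j-1)/4\le|x_{j-1}|^2\le4(j-1)$, and otherwise we replace it by zero. Again the sum has variance proxy $CT^H$.

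Each of the last two sums exceeds $c_2T^H$ with probability at most $e^{-cT^H}$. Adding the four contributions proves the lemma. $\square$

**Theorem 6.** *For all constants $H\in(0,1)$ and $\lambda\ge2$ there are $\varepsilon,c,T_0>0$ with the following property. Let $T\ge T_0$ satisfy (3). Let the $(1,\lambda)$ ES minimize $\mathrm{BROWN}$ from the origin, using Gaussian mutations of fixed strength $\sigma=(8nT)^{-1/2}$. Then $\mathrm{BROWN}(x_T)\le-cT^{H/2}$ with probability at least $1-e^{-cT^H}$.*

*Proof.* Write the bound of Lemma 4 as $e^{2K}$, so that $K=C\varepsilon T^H$. Let $L_0:=1$, and let $\mathcal G_0$ be the sure event.

The event $\mathcal G_{t-1}\setminus\mathcal G_t$ is determined by the first $t-1$ steps and the mutations of step $t$. Given the former, the law of the latter under $\mathsf P$ has density at most $\lambda$ with respect to their law under $\mathsf Q$. Lemma 2 and Cauchy–Schwarz give

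$$\mathsf P(\mathcal G_{t-1}\setminus\mathcal G_t)\le\lambda\,\mathsf E_{\mathsf Q}[L_{t-1}\mathbb 1_{\mathcal G_{t-1}\setminus\mathcal G_t}]\le\lambda e^K\big(1-\mathsf Q(\mathcal G_T)\big)^{1/2}.$$

Let $\mathcal G^*:=\mathcal G_T\cap\{\langle\delta,\gamma\rangle\le-c_2T^H\}$. In the same way, $\mathsf P(\mathcal G_T\setminus\mathcal G^*)\le e^K\mathsf Q(\mathcal G_T\setminus\mathcal G^*)^{1/2}$. For small $\varepsilon$, Lemmas 3 and 5 now yield $\mathsf P(\mathcal G^*)\ge1-e^{-cT^H}$.

Let $\theta>0$. For fixed points, the weight $e^{\theta F(x_T)}$ has mean $e^{\theta^2k(x_T)}$, and weighting by it shifts the mean of $\delta$ to $\theta\gamma$. On $\mathcal A_T$ we have $k(x_T)\le4T^H$. So (4) and Lemma 2 imply

$$\mathsf E_{\mathsf P}\big[e^{\theta F(x_T)}\mathbb 1_{\mathcal G^*}\big]=\mathsf E_{\mathsf Q}\Big[e^{\theta^2k(x_T)}\,\frac{\varphi_\Sigma(\delta-\theta\gamma)}{\varphi_I(\delta)}\,\mathbb 1_{\mathcal G^*}\Big]\le\exp\big(4\theta^2T^H-\theta c_2T^H+K\big).$$

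Take $\theta=c_2/16$. By Markov's inequality,

$$\mathsf P\big(\mathcal G^*\cap\{F(x_T)>-c_2T^H/2\}\big)\le\exp\big(K-c_2^2T^H/64\big),$$

which is at most $e^{-cT^H}$ for small $\varepsilon$.

On $\mathcal A_T$ every mutant has norm at most $2\sqrt T$. So no mutant leaves the magnified ball, and the run on $F$ coincides with the run on $\mathrm{BROWN}$. Undoing the magnification divides the function values by $(2\sqrt T)^H$. $\square$

## 4 Elitist selection

We prove the lower bound for a class that is larger than the usual plus strategies. Let $p_1=0,p_2,\dots,p_N$ be the evaluated points. Call $p_i$ *elite* if it lies in the unit ball and fewer than $\mu$ earlier points have a strictly smaller $\mathrm{BROWN}$-value.

A *$\mu$-elitist isotropic strategy* obtains $p_i$ by adding a vector $\ell_iu_i$ to an earlier elite point. It may choose this parent and the length $\ell_i>0$ in any way, using all earlier points, their exact values, and random bits. The direction $u_i$ is then drawn uniformly from the unit sphere, independently of everything else.

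This class contains every $(\mu+\lambda)$ ES that starts at the origin and uses isotropic mutations without recombination. It allows any $\lambda$, any length distribution, and any adaptation or self-adaptation of the step length.

In this section we assume $3\le N\le e^{n/80}$. The first lemma says that the value of a mutant cannot be predicted accurately, however short the step is. Put $\tau(\ell):=c_3(\ell^2/\ln N)^{H/2}$ for a small constant $c_3>0$.

**Lemma 7.** *Fix $x\in\mathbb R^n$, $\ell>0$, and points $z_1=0,z_2,\dots,z_m$ with $m\le N$. Let $u$ be a uniform unit vector and $y:=x+\ell u$. With probability at least $1-3N^{-4}$ over $u$, the conditional variance of $F(y)$ given $F(z_1),\dots,F(z_m)$ is at least $\tau(\ell)^2$.*

*Proof.* Let $\theta_0:=5\ln N/\ell^2$ and

$$\kappa(p,q):=H\theta_0^H\int_{\theta_0}^\infty e^{-\theta|p-q|^2}\theta^{-1-H}d\theta.$$

This kernel is positive definite, and it satisfies $\kappa(p,p)=1$ and $0\le\kappa(p,q)\le e^{-\theta_0|p-q|^2}$. Write $\kappa(p,q)=\langle\chi(p),\chi(q)\rangle$ with unit vectors $\chi(p)$ in a Hilbert space. Let $\Pi$ be the orthogonal projection onto the span of the $\chi(z_i)$.

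The conditional variance is the smallest variance of a combination $F(y)-\sum_i\beta_iF(z_i)$. As $F(z_1)=0$, we may assume that the $\beta_i$ sum to one. By (2), the conditional variance is therefore at least

$$\theta_0^{-H}\big(1-|\Pi\chi(y)|^2\big)/\Gamma(1-H).$$

Let $y'=x+\ell u'$ be an independent copy of $y$. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives

$$\mathsf E|\Pi\chi(y)|^2=\big\langle\Pi,\mathsf E[\chi(y)\otimes\chi(y)]\big\rangle\le\sqrt N\,\big(\mathsf E[\kappa(y,y')^2]\big)^{1/2}.$$

We have $|y-y'|\ge\ell$ unless $\langle u,u'\rangle>1/2$. By the standard bound for spherical caps, the latter has probability at most $e^{-n/8}\le N^{-10}$. So $\mathsf E[\kappa(y,y')^2]\le2N^{-10}$. By Markov's inequality, $|\Pi\chi(y)|^2\le1/2$ except with probability $3N^{-4}$. $\square$

Consequently, a successful mutation of length $\ell$ tends to overshoot by $\ell^H$, up to a power of $\ln N$. A strategy that has gained little can thus have accepted only few mutations of any given length.

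**Lemma 8.** *With probability $1-O(N^{-2})$, the following holds for all $t\le N$ and all $D\ge1$. If all elite points among $p_1,\dots,p_t$ satisfy $|F|\le D$, then*

$$\sum_{1<i\le t,\ p_i\text{ elite}}\ell_i^H\le C\big(\mu D\ln^{(1+H)/2}N+\ln N\big).$$

*Proof.* A step between two points of the ball has length at most $2$. So the first $\mu$ points in the ball contribute at most $2\mu$ to the sum.

For every later step $i$, let $r_i$ be the $\mu$-th smallest earlier $\mathrm{BROWN}$-value. A point $p_i$ in the ball is elite exactly if $F(p_i)\le r_i$. In that case the sum of the $\mu$ smallest values drops by $r_i-F(p_i)$. The $\mu$ smallest values always belong to elite points, so the drops up to time $t$ add up to at most $2\mu D$.

We may assume that the strategy also sees the values of $F$ outside the ball. By (F3), $F(p_i)=M_i+\tau_i\xi_i$, where $M_i$ and $\tau_i$ are determined by the history and by $p_i$, and $\xi_i$ is conditionally standard normal. Let $B:=\sqrt{6\ln N}$. Call a later step *ordinary* if

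$$|p_i|\le1,\qquad\tau_i\ge\tau(\ell_i),\qquad M_i-r_i\le B\tau_i.$$

Whether a step is ordinary is known before $\xi_i$ is revealed. By Lemma 7 and the normal tail bound, with probability $1-O(N^{-2})$ we have $\tau_i\ge\tau(\ell_i)$ and $\xi_i\ge-B$ for all $i$. Then every later elite point comes from an ordinary step.

Let $I_i$ indicate an ordinary step with $F(p_i)\le r_i$. Let $J_i$ indicate an ordinary step with $F(p_i)\le r_i-\tau_i/B$. The conditional probability of $J_i=1$ is at least $e^{-3}$ times that of $I_i=1$. With $a_i:=(\ell_i/2)^H$, this makes

$$\exp\Big(\sum_{i\le t}a_i(I_i/100-J_i)\Big)$$

a supermartingale (see appendix for both claims). By the maximal inequality, with probability at least $1-N^{-2}$ we have, for all $t$,

$$\sum_{i\le t}a_iI_i\le100\Big(\sum_{i\le t}a_iJ_i+2\ln N\Big).$$

A step with $J_i=1$ causes a drop of at least $\tau(\ell_i)/B\ge ca_i/\ln^{(1+H)/2}N$. Hence $\sum_{i\le t}a_iJ_i\le C\mu D\ln^{(1+H)/2}N$. $\square$

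The next lemma goes in the opposite direction: few accepted mutations cannot lead to a low value, however they are chosen. What matters is that the exponent of $W$ is smaller than one.

**Lemma 9.** *Fix unit vectors $u_2,\dots,u_N$ and a number $W\ge1$. Let $\mathcal X$ be the set of points in the unit ball of the form $\sum_i\ell_iu_i$ with $0\le\ell_i\le2$ and $\sum_i\ell_i^H\le W$. With probability at least $1-2N^{-2}$,*

$$\max_{x\in\mathcal X}|F(x)|\le CW^{1/(2-H)}\sqrt{\ln N}.$$

*Proof.* We may assume $W\le2N$, since larger values give the same set. Take $x=\sum_i\ell_iu_i\in\mathcal X$ and a grid width $h\le1$. Round each $\ell_i$ independently and without bias to one of the two adjacent multiples of $h$.

The resulting point is at expected squared distance at most $\sum_ih\min\{\ell_i,h\}\le Wh^{2-H}$ from $x$. Its expected number of non-zero coefficients is $\sum_i\min\{1,\ell_i/h\}\le Wh^{-H}$. By Markov's inequality, some outcome exceeds neither bound by more than a factor of $3$. Hence $\mathcal X$ is covered by at most $(1+3N/h)^{3Wh^{-H}}$ Euclidean balls of radius $\sqrt{3Wh^{2-H}}$.

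By (F2), the expected maximum of $F$ on $\mathcal X$ is at most $CW^{1/(2-H)}\sqrt{\ln N}$ (see appendix). Now apply (F1), with $b^2=2$, to $F$ and to $-F$. $\square$

**Theorem 10.** *Let $H\in(0,1)$ be a constant, $\mu\ge1$, and $3\le N\le e^{n/80}$. Let a $\mu$-elitist isotropic strategy minimize $\mathrm{BROWN}$ from the origin. With probability $1-O(N^{-2})$, none of its first $N$ evaluations yields a value below*

$$-C\big(\mu\ln^{3/2}N\big)^{1/(1-H)}.$$

*The constants depend only on $H$.*

*Proof.* Let $D:=C_2(\mu\ln^{3/2}N)^{1/(1-H)}$ with $C_2\ge1$, and let $W:=C_3\mu D\ln^{(1+H)/2}N$. Since $D\ge\ln N$, we can choose $C_3$, independently of $C_2$, so that $W$ exceeds the bound of Lemma 8 by at least $2$.

The directions $u_i$ can be drawn in advance, independently of $F$. So with probability $1-O(N^{-2})$, the conclusions of Lemma 8 and of Lemma 9 for these directions both hold. Assume that they do.

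Suppose that some elite point has $|F|>D$, and let $p_t$ be the first one. It is the sum of the mutation vectors along its line of ancestors, all of which are elite. Lemma 8 for time $t-1$, together with $\ell_t^H\le2$, shows that $p_t\in\mathcal X$. Lemma 9 then gives

$$D^{2-H}\le CW\ln^{(2-H)/2}N=CC_3\,\mu D\ln^{3/2}N.$$

This means $C_2^{1-H}\le CC_3$, which is false if $C_2$ is large enough. The theorem follows because the best point of a run is elite. $\square$

To compare the two selection schemes, define the target

$$D_n:=\begin{cases}\sqrt n&\text{for }H>1/2,\\ \sqrt n/\ln n&\text{for }H=1/2,\\ n^{H/(2-2H)}&\text{for }H<1/2.\end{cases}$$

In these three cases $\Lambda$ is $O(T^{H-1/2})$, $O(\ln T)$ and $O(1)$, respectively. So $T=\lfloor cD_n^{2/H}\rfloor=O(n^2)$ satisfies (3) if $c$ is small enough. We apply Theorem 6 with this $T$ and solve the bound of Theorem 10 for $N$. This gives our main result.

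**Theorem 11.** *Let $H\in(0,1)$ be a constant, and let $\mathrm{BROWN}$ be minimized from the origin.*

1. *For every constant $\lambda\ge2$ there is a constant $\alpha>0$ such that the $(1,\lambda)$ ES, using Gaussian mutations of a suitable fixed strength, w.o.p. finds a value of at most $-\alpha D_n$ within $O(D_n^{2/H})$ evaluations.*
2. *Let $\alpha>0$ be any constant, and let $\mu\le D_n^{1-H}/n^{\Omega(1)}$. Every $\mu$-elitist isotropic strategy w.o.p. needs $\exp\big(\Omega((D_n^{1-H}/\mu)^{2/3})\big)$ evaluations to find a value of at most $-\alpha D_n$.*

*In particular, for $H>1/2$ the $(1,2)$ ES w.o.p. reaches a constant fraction of the global minimum with $O(n^{1/H})$ evaluations. Every $(1+\lambda)$ ES with isotropic mutations w.o.p. needs $\exp(\Omega(n^{(1-H)/3}))$ evaluations to do so.*

By Proposition 1, the exponent $1/H$ approaches the best possible one, namely $1$, as $H\to1$. We have not shown that the $(1,\lambda)$ ES reaches a constant fraction of the minimum when $H\le1/2$, because condition (3) stops our argument earlier. We also do not claim that the exponent in the lower bound is tight, and that bound says nothing about recombination or covariance adaptation.

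## Appendix

**Proof of Proposition 1.** For $r\le1$, the unit ball can be covered by $(3/r)^n$ Euclidean balls of radius $r$. For $r=1/2$, at least $2^n$ balls are needed. By (F2) and symmetry, the expected minimum is $-\Theta(\sqrt n)$. The first claim now follows from (F1) with $b^2=2$.

Consider $N$ adaptive evaluations, without loss of generality at distinct non-zero points of the ball. By (F3), the standardized prediction errors $\xi_1,\dots,\xi_N$ are independent and standard normal. Each $F(p_i)$ is a linear combination of them. Its coefficients form a row of the Cholesky factor of the covariance matrix, and this row has squared length $2k(p_i)\le2$. Hence $F(p_i)^2\le2\sum_j\xi_j^2$ for all $i$. For $N=\lfloor\alpha^2n/8\rfloor$, the right-hand side is smaller than $\alpha^2n$ with probability $1-e^{-\Omega(n)}$. $\square$

**Calculations for Lemma 4.**

1) Let $\delta$ be standard normal, and let $A$ be symmetric with $\|A\|\le1/4$. Then

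$$\mathsf E\,e^{\langle\delta,A\delta\rangle-\operatorname{tr}A+2\langle\delta,a\rangle}=\frac{e^{-\operatorname{tr}A}}{\sqrt{\det(I-2A)}}\;e^{2\langle a,(I-2A)^{-1}a\rangle}\le e^{2\|A\|^2+4|a|^2},$$

because $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$.

2) We prove (5). Let $b_\nu$ be the Lipschitz constant of $f_\nu$. The arguments of $f_\nu$ have variance $1/(2n)$ per coordinate, and $|\mathsf Ef_\nu|\le Cb_\nu/\sqrt n$. So (F1) gives $\mathsf E\exp(cnf_\nu^2/b_\nu^2)\le2$. Convexity, with weights $b_\nu^2/b^2$, yields $\mathsf E\exp(cn\sum_\nu f_\nu^2/b^2)\le2$. Jensen's inequality for the power $\theta b^2/(cn)\le1$ gives (5).

**Calculations for Lemma 8.**

1) Consider an ordinary step, and let $z:=(M_i-r_i)/\tau_i\le B$. The conditional probabilities of $I_i=1$ and $J_i=1$ are $q=\Phi(-z)$ and $q'=\Phi(-z-1/B)$, where $\Phi$ is the standard normal distribution function. The derivative of $-\ln\Phi(-x)$ is at most $\max\{x,0\}+1$. For $x\le B+1/B$ this is at most $3B$. Hence $q'\ge e^{-3}q$.

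2) In an ordinary step we have $a:=a_i\le1$. Therefore

$$\mathsf E\,e^{a(I_i/100-J_i)}=1+(q-q')(e^{a/100}-1)-q'(1-e^{-0.99a})\le1+\frac{qa}{50}-\frac{q'a}2\le1.$$

In all other steps the factor equals $1$.

**Calculation for Lemma 9.** For $j\ge0$, take the grid width $h_j:=2^{-j}W^{-1/(2-H)}$. The covering balls then have Euclidean radius $\sqrt3\cdot2^{-j(2-H)/2}$. After moving their centers into $\mathcal X$, they have radius $\rho_j=C\,2^{-jH(2-H)/2}$ in the metric of (F2), and $\rho_0$ is at least the diameter of $\mathcal X$. Since $W\le2N$,

$$\ln\mathcal N(\rho_j)\le3Wh_j^{-H}\ln(1+3N/h_j)\le CW^{2/(2-H)}\,2^{jH}(1+j)\ln N.$$

So Dudley's integral is at most

$$\sum_{j\ge0}\rho_j\sqrt{\ln\mathcal N(\rho_{j+1})}\le CW^{1/(2-H)}\sqrt{\ln N}\,\sum_{j\ge0}\sqrt{j+2}\;2^{-jH(1-H)/2},$$

and the last series converges because $0<H<1$.
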